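\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\real{\mathbb{R}}
\def\bs{\boldsymbol}
\def\mc{\mathcal}
\def\mr{\mathrm}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Fast Errors in Undirected Networks of\\ Drift Diffusion Decision-Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the drift diffusion model (DDM) with an unbiased start and symmetric thresholds, errors and correct decisions have the same decision time distribution. We ask what becomes of this property when $n\ge2$ identical decision-makers exchange evidence over a connected undirected graph according to the coupled DDM.
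We prove that errors are then faster than correct decisions: for every graph, node, drift rate, and threshold, accuracy is a strictly increasing function of the decision time.
The earliest decisions are as accurate as those of an isolated individual with the same threshold, and the latest are as accurate as those of a fusion center with between $\sqrt n$ and $n$ sources.
The proof rests on a change of coordinates that turns the sampled evidence into a ferromagnet.
We deduce that the error rate of each node decreases with its threshold and that, at every error rate, each node is strictly faster than the optimal isolated decision-maker.
In the small noise limit, we determine how much faster the errors are.
Finally, we show that fast errors persist under recency effects, and that a directed network can produce slow errors.
\end{abstract}

\section{Introduction}
Whether errors are faster or slower than correct decisions is among the first questions asked of a model of two alternative choice. The answer can be read from choices and response times alone, and it discriminates between mechanisms. The pure drift diffusion model (DDM) predicts no difference between the two~\cite{Stone,Bogacz}. Differences seen in data are usually explained by adding variability across trials: a random starting point yields fast errors, and a random drift rate yields slow errors~\cite{Laming,RR}. In sequential analysis, the absence of a difference serves as a test of the optimality of a decision-maker~\cite{Dorpinghaus}.

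In this paper, we ask this question of a decision-maker in a network. We work with the coupled DDM of Poulakakis, Scardovi, and Leonard~\cite{PSL}, in which individuals average their evidence with that of their neighbors while collecting more. Srivastava and Leonard~\cite{SL} called this system an \emph{ideal network} and studied it in the free response paradigm, where each individual decides when her own evidence reaches a threshold. They approximated the error rate and the expected decision time of a node by means of a decoupled model and a numerically fitted correction for large thresholds. We study the joint law of the decision and the decision time, for the coupled model itself and at all thresholds.

Closely related algorithms appear in distributed sequential testing. Braca \emph{et al.}~\cite{Braca} prove that running consensus is asymptotically equivalent to the centralized test. Sahu and Kar~\cite{SK} give thresholds that guarantee prescribed error probabilities and, as these probabilities vanish, bound the efficiency of a node in terms of the connectivity. Li and Wang~\cite{LW} establish second order asymptotic optimality. For a fixed sample size, Carpentiero \emph{et al.}~\cite{CSMS} obtain the exact asymptotic loss due to decentralization. These comparisons with the optimal test are asymptotic, and they do not concern the dependence between the decision and its time.

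For a single DDM with time-varying thresholds, that dependence is explicit, because the current evidence is a sufficient statistic~\cite{FSS}. For individuals who do not exchange evidence, the first decisions in a group are known to be less accurate when observations are correlated~\cite{Stickler} or initial beliefs are biased~\cite{Linn}. Neither mechanism is present in an ideal network. Here the evidence at a node is neither Markov nor sufficient, and the fact that a node has not yet decided carries information about the correct alternative. We will see that ignoring this information can overstate the log-odds of a correct decision by a factor arbitrarily close to $\sqrt n$.

Our tools come from statistical mechanics. We use the correlation inequalities of Griffiths~\cite{Griffiths} in the form due to Ginibre~\cite{Ginibre} and Nelson (see~\cite[Ch.~VIII]{Simon}). Discretizing a Gaussian measure and comparing domains by removing bonds is a method of constructive field theory~\cite{Simon,GRS}. The fact that a bath of oscillators induces a ferromagnetic interaction in time is familiar from dissipative quantum systems~\cite{SD}. What we add is the observation that an arbitrary undirected network, seen from any one of its nodes, has this structure, together with its consequences for decision-making.

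This paper makes four contributions. The first three concern connected undirected networks with a common drift rate, zero initial evidence, and symmetric thresholds.

First, we prove that the accuracy of each node strictly increases with its decision time. We measure accuracy by an effective group size $N_k(t)$, and show that $\sqrt{\nu_k(t)}\le N_k(t)\le\nu_k(t)$, where $\nu_k(t)$ is the corresponding quantity in the interrogation paradigm. The upper bound is approached at large thresholds, and the lower bound at small thresholds and late times.

Second, we prove that raising the threshold of a node always lowers its error rate. We also prove that each node is strictly faster than the optimal isolated decision-maker with the same error rate. This needs neither a small error rate nor strong coupling.

Third, in the small noise limit, we determine the difference between the mean times of correct and erroneous decisions. It increases with the threshold to $2n/\mu_k$, where $\mu_k$ is the node certainty index.

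Fourth, we extend the ordering of decision times to the coupled Ornstein-Uhlenbeck (O-U) model, and we give a directed network in which the ordering is reversed.

Section~\ref{sec:models} recalls the models, and Section~\ref{sec:ferro} develops their ferromagnetic structure. Section~\ref{sec:fast} relates accuracy to decision time, and Section~\ref{sec:tradeoff} draws the consequences for the speed-accuracy tradeoff. Section~\ref{sec:ext} treats other models, and Section~\ref{sec:conc} concludes.

\section{Models and Performance Measures}\label{sec:models}
This section fixes notation for the individual model and the network model.

\subsection{The isolated and the centralized DDM}
Let the evidence obey $\mr dx=\beta\,\mr dt+N^{-1/2}\mr dW$ with $x(0)=0$, where $\beta>0$ and $W$ is a standard Wiener process. The case $N=1$ is an isolated individual, and a general $N$ is a fusion center that averages $N$ sources. A decision is made when $x$ reaches $\pm\eta$, and it is correct if $x$ reaches $+\eta$. The decision is independent of its time, and the error rate and the expected decision time satisfy~\cite{Bogacz}
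\begin{equation}\label{eq:ddm}
\log\frac{1-\mr{ER}}{\mr{ER}}=2N\beta\eta,\qquad \mr{ET}=\frac{\eta}{\beta}(1-2\,\mr{ER}).
\end{equation}
In particular, an isolated individual with error rate $\alpha\in(0,1/2)$ has expected decision time
\[
\mr{ET}_{\mr{iso}}(\alpha)=\frac{1-2\alpha}{2\beta^2}\log\frac{1-\alpha}{\alpha}.
\]
No sequential test of $\beta$ against $-\beta$ that uses one source and has both error probabilities at most $\alpha$ is faster~\cite{Shiryaev}.

\subsection{The coupled DDM}
Let $L$ be the Laplacian of a connected undirected graph with $n\ge2$ nodes and positive edge weights. The coupled DDM~\cite{PSL,SL} is
\begin{equation}\label{eq:cddm}
\mr d\bs x(t)=\big(\beta\bs 1-L\bs x(t)\big)\mr dt+\sigma\,\mr d\bs W(t),\qquad \bs x(0)=\bs 0,
\end{equation}
where $\beta>0$, $\bs 1$ is a vector of ones, and $\bs W$ is a standard $n$-dimensional Wiener process.

\begin{assumption}[\bit{Persistence and normalization}]
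As in~\cite{SL}, the dynamics~\eqref{eq:cddm} are unaffected by the decisions already made. Except where we let $\sigma\to0$, we rescale the evidence so that $\sigma=1$.
\end{assumption}

Fix a node $k$ and a threshold $\eta>0$. The decision time and the decision are
\[
T=\inf\{t\ge0: |x_k(t)|\ge\eta\},\qquad D=\sgn x_k(T).
\]
We write $\mr{ER}_k=\prob(D=-1)$ and $\mr{ET}_k=\expt[T]$.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, and let $w_p$ be the squared $k$-th entry of the $p$-th vector of an orthonormal eigenbasis. Then $w_1=1/n$ and $\sum_pw_p=1$. The process $x_k(t)-\beta t$ is a sum of independent O-U processes with rates $\lambda_p$, each multiplied by $\sqrt{w_p}$. Its covariance is
\begin{equation}\label{eq:cov}
C(s,t)=\sum_{p=1}^n w_p\,e^{-\lambda_pt}\,\frac{\sinh(\lambda_ps)}{\lambda_p},\qquad s\le t.
\end{equation}
Here and below, functions of an eigenvalue are extended to zero by continuity. Set
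\[
V(t)=C(t,t),\qquad \nu_k(t)=\frac{t}{V(t)},\qquad \frac1{\mu_k}=\sum_{p=2}^n\frac{w_p}{2\lambda_p}.
\]
The number $\mu_k$ is the node certainty index~\cite{PSL}. The derivative $V'(t)=\sum_pw_pe^{-2\lambda_pt}$ decreases strictly from $1$ to $1/n$, so $\nu_k$ increases strictly from $1$ to $n$. A node that is interrogated at a fixed time $t$ performs like a fusion center with $\nu_k(t)$ sources. The first formula in~\eqref{eq:ddm} suggests the following analogue for free response.

\begin{definition}[\bit{Effective group size}]\label{def:N}
Let $f_\pm$ be the densities given by $\prob(T\in\mr dt,\,D=\pm1)=f_\pm(t)\,\mr dt$. The effective group size of a decision made by node $k$ at time $t>0$ is
\[
N_k(t)=\frac{1}{2\beta\eta}\log\frac{f_+(t)}{f_-(t)}.
\]
\end{definition}

We show in Section~\ref{sec:fast} that $f_\pm$ exist and are positive and analytic. A decision made at time $t$ is thus wrong with probability $1/(1+e^{2\beta\eta N_k(t)})$.

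\section{Ferromagnetic Structure of the Coupled DDM}\label{sec:ferro}
We begin with the correlation inequalities. We then find coordinates in which they apply to the sampled evidence, and use them to compare different time horizons. Inequalities for vectors and matrices are entrywise.

\subsection{Correlation inequalities}
\begin{definition}[\bit{Ferromagnet}]
A ferromagnet is a probability measure on $\real^d$ proportional to
\[
\exp\Big(-\frac12\bs z^\top K\bs z+\bs h^\top\bs z\Big)\prod_{j=1}^d\rho_j(\mr dz_j),
\]
where $K$ is symmetric and positive definite with nonpositive off-diagonal entries, and $\bs h\ge\bs 0$. Each $\rho_j$ is either Lebesgue measure on a symmetric set of positive measure, or counting measure on a set $\{-r,r\}$. Expectation is denoted by $\langle\cdot\rangle$.
\end{definition}

Call a function on $\real$ \emph{admissible} if it is even or odd, is nonnegative and nondecreasing on $[0,\infty)$, and grows at most linearly. Examples are $u$, $\sgn u$, and the indicator of $\{|u|\ge r\}$. The next lemma is classical~\cite{Griffiths,Ginibre,Simon}, and we recall its short proof.

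\begin{lemma}[\bit{Griffiths-Ginibre inequalities}]\label{lem:gg}
Let $F$ and $G$ be finite products of admissible functions of single coordinates of a ferromagnet. Then:
\begin{enumerate}
\item $\langle F\rangle\ge0$ and $\langle FG\rangle\ge\langle F\rangle\langle G\rangle$;
\item replacing off-diagonal entries of $K$ by zero does not increase $\langle F\rangle$, provided the new matrix is symmetric and positive definite;
\item conditioning on $\{|z_j|<r\}$ does not increase $\langle F\rangle$, and conditioning on $\{|z_j|\ge r\}$ does not decrease it.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), we may assume by truncation that each $\rho_j$ has compact support. Absorb the diagonal of $K$ into the $\rho_j$, which remain even, and expand the rest of the exponential in a power series. Its coefficients are nonnegative. A product of admissible functions of one variable is either odd or nonnegative, so $\langle F\rangle\ge0$.

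Twice the covariance of $F$ and $G$ is the mean of $(F(\bs z)-F(\bs z'))(G(\bs z)-G(\bs z'))$ for independent copies $\bs z,\bs z'$. Expand the joint exponential, and repeatedly apply the identity
\[
2(ab\pm a'b')=(a+a')(b\pm b')+(a-a')(b\mp b').
\]
The result is a nonnegative combination of products of integrals
\[
\iint\prod_l\big(\phi_l(u)\pm\phi_l(u')\big)\,\rho_j(\mr du)\rho_j(\mr du')
\]
with admissible $\phi_l$. Each of the maps $(u,u')\mapsto(u',u)$ and $(u,u')\mapsto(-u,-u')$ multiplies the integrand by a sign. If either sign is negative, the integral vanishes. Otherwise, the integrand is determined by its values on $\{u\ge|u'|\}$, where every factor is nonnegative. This proves 1).

For 2), interpolate linearly from the new matrix to $K$. The derivative of $\langle F\rangle$ along the interpolation is a nonnegative combination of the covariances of $F$ with the products $z_iz_j$. For 3), take $G$ to be the indicator of $\{|z_j|\ge r\}$.
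\end{IEEEproof}

\subsection{Coordinates adapted to a node}
By Girsanov's theorem and It\^o's formula, the law of~\eqref{eq:cddm} on $[0,t]$ is equivalent to Wiener measure, with density
\begin{equation}\label{eq:girsanov}
\exp\Big(\beta\bs 1^\top\bs x(t)-\frac12\bs x(t)^\top L\bs x(t)-\frac12\int_0^t\bs x(s)^\top L^2\bs x(s)\,\mr ds+\frac t2(\tr L-n\beta^2)\Big).
\end{equation}
The matrix $L^2$ has positive entries between nodes at distance two, so this interaction is in general not ferromagnetic. However, the decision of node $k$ involves only $x_k$, and we are free to rotate the other coordinates.

\begin{lemma}[\bit{Ferromagnetic coordinates}]\label{lem:rot}
There is an orthogonal matrix $Q$, whose first column is the $k$-th standard basis vector $\bs e_k$, such that $A=Q^\top LQ$ and $\bs v=Q^\top\bs 1$ have the following properties:
\begin{enumerate}
\item $\bs v\ge\bs 0$, and $A$ has nonpositive off-diagonal entries;
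\item for every $\delta>0$, the matrix $J=A/\sinh(\delta A)$ is nonnegative, and $U=A\coth(\delta A)$ has nonpositive off-diagonal entries.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let the remaining columns $\bs q_2,\dots,\bs q_n$ be an orthonormal basis of $\bs e_k^\perp$ that diagonalizes the restriction of the quadratic form $L^2$ to $\bs e_k^\perp$. Choose their signs so that $\bs q_j^\top L^2\bs e_k\le0$. Then $A^2$ has nonpositive off-diagonal entries. Consequently $e^{-tA^2}\ge0$ for $t\ge0$, and
\[
G_s:=s(sI+A^2)^{-1}=\int_0^\infty se^{-st}e^{-tA^2}\mr dt\ge0\qquad\text{for } s>0.
\]
Since the graph is connected, $e^{-tA^2}\to\bs v\bs v^\top/n$ as $t\to\infty$. Together with $v_1=1$, this gives $\bs v\ge\bs 0$. The matrix $A$ is positive semidefinite, so with $s_j=(j\pi/\delta)^2$ we have
\[
A=\frac1\pi\int_0^\infty(I-G_s)\frac{\mr ds}{\sqrt s},\qquad
\delta J=\prod_{j\ge1}G_{s_j},\qquad
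\delta U=I+2\sum_{j\ge1}(I-G_{s_j}).
\]
These are the integral formula for the square root, the product formula for $\sinh$, and the partial fraction expansion of $\coth$, applied to each eigenvalue. The remaining sign conditions follow from $G_s\ge0$.
\end{IEEEproof}

Fix $\delta>0$. Let $\bs z^i=Q^\top\bs x(i\delta)$, and let $X_i=x_k(i\delta)$ be the first coordinate of $\bs z^i$.

\begin{proposition}[\bit{The sampled evidence is a ferromagnet}]\label{prop:ferro}
For every $m\ge1$, the law of $(\bs z^1,\dots,\bs z^m)$ is a ferromagnet. Up to a constant, its log-density is
\begin{equation}\label{eq:ham}
-\sum_{i=1}^{m-1}(\bs z^i)^\top U\bs z^i-\frac12(\bs z^m)^\top(U+A)\bs z^m+\sum_{i=1}^{m-1}(\bs z^{i})^\top J\bs z^{i+1}+\beta\bs v^\top\bs z^m.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The vectors $\bs z^i-e^{-\delta A}\bs z^{i-1}$ are independent and Gaussian, with mean $\beta\delta\bs v$ and covariance $\Sigma=\int_0^\delta e^{-2sA}\mr ds$. We have
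\[
\Sigma^{-1}=U+A,\qquad \Sigma^{-1}e^{-\delta A}=J,\qquad \Sigma^{-1}e^{-2\delta A}=U-A.
\]
These identities and $\bs z^0=\bs 0$ give the quadratic terms. Since $A\bs v=\bs 0$, the linear terms are $\beta\sum_i\bs v^\top(\bs z^i-\bs z^{i-1})=\beta\bs v^\top\bs z^m$. Lemma~\ref{lem:rot} gives the required signs.
\end{IEEEproof}

\subsection{Monotonicity in the time horizon}
For $\zeta\in(0,\infty]$, let $\langle\cdot\rangle_m^{\zeta,\rho}$ denote the ferromagnet with exponent~\eqref{eq:ham} in which $X_1,\dots,X_{m-1}$ are restricted to $(-\zeta,\zeta)$ and $X_m$ carries the measure $\rho$. All other coordinates are unrestricted.

\begin{proposition}[\bit{Comparison of horizons}]\label{prop:horizon}
For every admissible $\phi$, the quantity $\langle\phi(X_m)\rangle_m^{\zeta,\rho}$ is nondecreasing in $m$ and in $\zeta$.
\end{proposition}
\begin{IEEEproof}
Monotonicity in $\zeta$ is part 3) of Lemma~\ref{lem:gg}. In the model with horizon $m+1$, delete the term $(\bs z^1)^\top J\bs z^2$ from~\eqref{eq:ham}. The new matrix $K$ consists of two diagonal blocks of the old one, so it is positive definite. By part 2) of Lemma~\ref{lem:gg}, the mean of $\phi(X_{m+1})$ does not increase. After the deletion, $(\bs z^2,\dots,\bs z^{m+1})$ is distributed exactly as the model with horizon $m$.
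\end{IEEEproof}

We apply this to a node that inspects its evidence only at multiples of $\delta$. Let
\[
T^\delta=\delta\min\{i\ge1:|X_i|\ge\eta\},\qquad D^\delta=\sgn x_k(T^\delta).
\]

\begin{lemma}[\bit{Sampled decisions}]\label{lem:sampled}
For every $\delta>0$:
\begin{enumerate}
\item $\expt[D^\delta\mid T^\delta=m\delta]$ is nondecreasing in $m$ and in $\eta$;
\item $\prob(T^\delta=m\delta\mid T^\delta\ge m\delta)$ is nondecreasing in $m$;
\item for $t=m\delta$ and $r\ge\eta$,
\[
\tanh\big(\beta r\sqrt{\nu_k(t)}\big)\le\expt\big[D^\delta\mid T^\delta=t,\ |X_m|=r\big]\le\tanh\big(\beta r\,\nu_k(t)\big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The quantity in 1) is $\langle\sgn X_m\rangle_m^{\eta,\rho}$, where $\rho$ is Lebesgue measure on $\{|u|\ge\eta\}$. It is nondecreasing in $m$ by Proposition~\ref{prop:horizon}. Raising $\eta$ to $\eta'$ amounts to raising $\zeta$ and then conditioning on $\{|X_m|\ge\eta'\}$, and neither operation decreases it. For 2), apply Proposition~\ref{prop:horizon} with $\rho$ equal to Lebesgue measure and $\phi$ the indicator of $\{|u|\ge\eta\}$.

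For 3), let $\rho$ be counting measure on $\{-r,r\}$, and put $b_m(\zeta)=\langle\sgn X_m\rangle_m^{\zeta,\rho}$. The quantity to be bounded is $b_m(\eta)$, which lies between $b_m(0^+)$ and $b_m(\infty)$. Since $X_m$ is Gaussian with mean $\beta t$ and variance $V(t)$, we have $b_m(\infty)=\tanh(\beta r\nu_k(t))$.

Let $C_m$ be the covariance matrix of $(X_1,\dots,X_m)$, let $\bs t_m=(\delta,2\delta,\dots,m\delta)^\top$, and let $g_m$ be the last entry of $C_m^{-1}\bs t_m$. Evaluating the density of $(X_1,\dots,X_m)$ at $(0,\dots,0,\pm r)$ gives $b_m(0^+)=\tanh(\beta rg_m)$. Proposition~\ref{prop:horizon} therefore implies
\[
0<\nu_k(\delta)=g_1\le g_2\le\cdots.
\]
It remains to show that $g_m^2\ge\nu_k(t)$.

Let $\kappa_j=\Var(X_j\mid X_1,\dots,X_{j-1})$. Block inversion gives $C_j^{-1}=(C_{j-1}^{-1}\oplus0)+\bs\ell_j\bs\ell_j^\top/\kappa_j$ for a vector $\bs\ell_j$ whose last entry is $1$. Hence $g_j=\bs\ell_j^\top\bs t_j/\kappa_j$, and
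\[
\bs t_m^\top C_m^{-1}\bs t_m=\sum_{j=1}^mg_j^2\kappa_j.
\]
For an O-U process with rate $\lambda$, unit diffusion rate, and zero initial value, an increment over a time $\delta$ has variance at most
\[
\frac{(1-e^{-\lambda\delta})^2+(1-e^{-2\lambda\delta})}{2\lambda}=\frac{1-e^{-\lambda\delta}}{\lambda}\le\delta.
\]
Averaging with the weights $w_p$ gives $\kappa_j\le\Var(X_j-X_{j-1})\le\delta$. The last entry of $\bs t_m$ is $t$, and the last diagonal entry of $C_m$ is $V(t)$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac{t^2}{V(t)}\le\bs t_m^\top C_m^{-1}\bs t_m\le g_m^2\,t,
\end{equation}
which is the required bound.
\end{IEEEproof}

\section{Accuracy and Decision Time: Free Response Paradigm}\label{sec:fast}
We now return to continuous time. After a regularity lemma, we prove the main theorem, examine the tightness of its bounds, and compute the size of the effect at small noise.

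\subsection{Regularity of the decision time}
\begin{lemma}[\bit{Approximation and analyticity}]\label{lem:reg}
For the coupled DDM~\eqref{eq:cddm}:
\begin{enumerate}
\item $\expt[T]<\infty$, and $0<\prob(T>t)<1$ for every $t>0$;
\item $(T^\delta,D^\delta)\to(T,D)$ almost surely as $\delta\to0$, and $\mr{ER}_k$ is continuous in $\eta$;
\item the densities $f_\pm$ exist and are real analytic on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given the history of $\bs x$ up to time $j$, the variable $x_k(j+1)$ is Gaussian with variance $V(1)>0$. Hence $\prob(T>j)$ decays geometrically. The rest of 1) holds for a Wiener process, and so it holds here by the equivalence~\eqref{eq:girsanov}.

By the same equivalence, $|x_k|$ almost surely exceeds $\eta$ on a nonempty open subset of every interval $(T,T+\epsilon)$. With continuity of paths, this gives $T^\delta\to T$ and $D^\delta\to D$. It also shows that the time and the decision for a threshold $\eta'$ converge almost surely to $(T,D)$ as $\eta'\to\eta$. This proves 2).

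For 3), let $\Omega=\{\bs y:|y_k|<\eta\}$ and $\Pi(\mr d\bs y)=\exp(2\beta\bs 1^\top\bs y-\bs y^\top L\bs y)\,\mr d\bs y$. Since $L+\bs e_k\bs e_k^\top$ is positive definite, $\Pi(\Omega)<\infty$. The diffusion~\eqref{eq:cddm} is reversible with respect to $\Pi$. Killing it outside $\Omega$ therefore defines a self-adjoint contraction semigroup $P_t$ on $L^2(\Omega,\Pi)$.

For $s>0$, let $\varrho_s$ be the $\Pi$-density of $\prob(\bs x(s)\in\cdot\,,T>s)$. It is bounded by the $\Pi$-density $p_s(\bs 0,\cdot)$ of the process without killing, and $\int p_s(\bs 0,\bs y)^2\,\Pi(\mr d\bs y)=p_{2s}(\bs 0,\bs 0)<\infty$. Let $u_\pm(\bs y)$ be the probability that $D=\pm1$ when the process starts at $\bs y$. Both $\varrho_s$ and $u_\pm$ lie in $L^2(\Omega,\Pi)$, and the Markov property gives
\[
\prob(T>s+t,\,D=\pm1)=\int_\Omega\varrho_s\,P_tu_\pm\,\mr d\Pi.
\]
By the spectral theorem, the right side is the Laplace transform of a finite signed measure on $[0,\infty)$, and so it is analytic in $t>0$. Since $s$ is arbitrary and $T>0$ almost surely, 3) follows.
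\end{IEEEproof}

\subsection{Errors are fast}
\begin{theorem}[\bit{Fast errors}]\label{thm:main}
Consider the coupled DDM~\eqref{eq:cddm} on a connected undirected graph with $n\ge2$ nodes. For every node $k$ and all $\beta,\eta>0$, the densities $f_\pm$ are positive on $(0,\infty)$, and:
\begin{enumerate}
\item the accuracy $\prob(D=1\mid T=t)$ is strictly increasing in $t$ and nondecreasing in $\eta$;
\item for every $t>0$,
\begin{equation}\label{eq:sandwich}
\sqrt{\nu_k(t)}\le N_k(t)\le\nu_k(t),
\end{equation}
so that $N_k$ increases from $N_k(0^+)=1$ to a limit in $[\sqrt n,n]$;
\item $\prob(T>t\mid D=-1)<\prob(T>t\mid D=1)$ for every $t>0$, and in particular
\[
\expt[T\mid D=-1]<\expt[T\mid D=1];
\]
\item the hazard rate of $T$ is nondecreasing.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We prove 4) first. Let $S(t)=\prob(T>t)$. By part 2) of Lemma~\ref{lem:sampled}, the sequence $m\mapsto\prob(T^\delta>m\delta)$ is log-concave. Letting $\delta=2^{-j}\to0$ and using Lemma~\ref{lem:reg}, we find that $\log S$ is midpoint concave on the dyadic rationals. It is continuous, hence concave, which is 4). Moreover, $(\log S)'(t)\le t^{-1}\log S(t)<0$. Thus $f_++f_->0$, and
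\[
a(t;\eta):=\expt[D\mid T=t]=\frac{f_+(t)-f_-(t)}{f_+(t)+f_-(t)}
\]
is analytic in $t>0$.

Let $\eta\le\eta'$, and let $\mc I,\mc I'\subset(0,\infty)$ be disjoint open intervals with $\mc I$ to the left of $\mc I'$. By part 1) of Lemma~\ref{lem:sampled}, $\expt[D^\delta\mid T^\delta\in\mc I]$ at threshold $\eta$ is at most $\expt[D^\delta\mid T^\delta\in\mc I']$ at threshold $\eta'$. Since the decision times have no atoms, the inequality persists as $\delta\to0$. Shrinking the intervals to points and using continuity, we obtain
\begin{equation}\label{eq:mono}
a(t;\eta)\le a(t';\eta')\qquad\text{for } t\le t',\ \eta\le\eta'.
\end{equation}

By part 3) of Lemma~\ref{lem:sampled},
\[
\expt[D^\delta;\,T^\delta\in\mc I]\le\expt\big[\tanh\big(\beta\,|x_k(T^\delta)|\,\nu_k(T^\delta)\big);\,T^\delta\in\mc I\big],
\]
and the reverse inequality holds with $\sqrt{\nu_k}$ in place of $\nu_k$. As $\delta\to0$, we have $|x_k(T^\delta)|\to\eta$ almost surely. Applying bounded convergence and then shrinking $\mc I$, we get
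\[
\tanh\big(\beta\eta\sqrt{\nu_k(t)}\big)\le a(t;\eta)\le\tanh\big(\beta\eta\,\nu_k(t)\big).
\]
Hence $f_\pm>0$. Since $a(t;\eta)=\tanh(\beta\eta N_k(t))$, statement 2) follows.

The function $N_k$ is analytic and nondecreasing, and it is not constant because $\sqrt n>1$. It is therefore strictly increasing, which with~\eqref{eq:mono} proves 1). Finally, the strict increase of $f_+/f_-$ gives
\[
\frac{\prob(T>t,\,D=1)}{\prob(T>t,\,D=-1)}>\frac{f_+(t)}{f_-(t)}>\frac{\prob(T\le t,\,D=1)}{\prob(T\le t,\,D=-1)},
\]
and 3) follows.
\end{IEEEproof}

\begin{remark}[\bit{A square root law}]
Since $V(t)\le t/n+1/\mu_k$, the lower bound in~\eqref{eq:sandwich} gives
\[
N_k(t)\ge\Big(\frac1n+\frac1{\mu_kt}\Big)^{-1/2}.
\]
A decision made after time $n/\mu_k$ is thus at least as reliable as that of a fusion center with $\sqrt{n/2}$ sources and the same threshold. This holds whatever the drift rate and the threshold. \hfill$\square$
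\end{remark}

\subsection{Tightness of the bounds}
The upper bound in~\eqref{eq:sandwich} is what one obtains by conditioning only on $|x_k(t)|=\eta$ and forgetting that the node has not decided earlier. We show that this is exact in the limit of large thresholds, and that the square root is real at small thresholds.

We use the Borell-TIS inequality~\cite[Thm.~2.1.1]{AT}. If $Z$ is a centered, continuous, almost surely bounded Gaussian process on a closed subset of $[0,\infty)$, then $\expt[\sup Z]<\infty$ and
\begin{equation}\label{eq:borell}
\prob(\sup Z\ge u)\le\exp\Big(-\frac{(u-\expt[\sup Z])^2}{2\sup\Var Z}\Big)\qquad\text{for }u>\expt[\sup Z].
\end{equation}
Let $L_0$ be the matrix $L$ without its $k$-th row and column, which is positive definite. Let $\bs b=L_0\bs 1$ be the vector of edge weights at node $k$, and let $R=(L_0^2+\bs b\bs b^\top)^{1/2}$.

\begin{proposition}[\bit{Large and small thresholds}]\label{prop:tight}
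In the setting of Theorem~\ref{thm:main}, fix $\beta>0$ and $t>0$. Then:
\begin{enumerate}
\item $N_k(t)\to\nu_k(t)$ as $\eta\to\infty$;
\item $N_k(t)\to g(t):=1+\bs b^\top\big(R\coth(tR)+L_0\big)^{-1}\bs 1$ as $\eta\to0$.
\end{enumerate}
Moreover, $\lim_{t\to\infty}g(t)=\sqrt n$ for every graph and every node.
\end{proposition}
\begin{IEEEproof}
For 1), the inequality $f_+\ge f_-$ gives
\[
\prob(T\le t,\,D=1)\ge\frac12\prob(x_k(t)\ge\eta)=\exp\Big(-\frac{(\eta-\beta t)^2}{2V(t)}-o(\eta)\Big).
\]
Let $Z(s)=\beta s-x_k(s)$ and $0<\epsilon<t$. An error by time $t$ requires $\sup_{[0,t-\epsilon]}Z\ge\eta$ or $\sup_{[t-\epsilon,t]}Z\ge\eta+\beta(t-\epsilon)$. Apply~\eqref{eq:borell} to both events. Since $V(t-\epsilon)<V(t)$, the second bound dominates for large $\eta$, and
\[
\prob(T\le t,\,D=-1)\le2\exp\Big(-\frac{(\eta+\beta t-\epsilon')^2}{2V(t)}\Big),\qquad \epsilon'=\beta\epsilon+\expt\Big[\sup_{[t-\epsilon,t]}Z\Big].
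\]
As $N_k$ is increasing, the ratio of these two probabilities is at most $e^{2\beta\eta N_k(t)}$. Therefore $\liminf_{\eta\to\infty}N_k(t)\ge(t-\epsilon'/(2\beta))/V(t)$. Since $\epsilon'\to0$ as $\epsilon\to0$, statement 1) follows from~\eqref{eq:sandwich}.

For 2), let $\bs y$ collect the coordinates of $\bs x$ other than $x_k$. The block of $L^2$ corresponding to $\bs y$ is $R^2$, and the off-diagonal block is $-\bs c$, where $\bs c=(L_{kk}I+L_0)\bs b$. Under Wiener measure, $\bs y$ is independent of $x_k$, and $D$ is a fair sign independent of $T$. Given $T=t$ and $D=\pm1$, we may write $x_k=\pm\eta\xi$, where $|\xi|\le1$, $\xi(t)=1$, and the law of $\xi$ does not depend on the sign.

Now use the density~\eqref{eq:girsanov} stopped at $T$. Its terms quadratic in $x_k$ are bounded by a constant times $\eta^2$. Hence, for almost every $t$,
\begin{equation}\label{eq:ratio}
\frac{f_+(t)}{f_-(t)}=e^{O(\eta^2)}\,\frac{\expt^*[e^{\eta\Xi}]}{\expt^*[e^{-\eta\Xi}]},\qquad
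\Xi=\beta+\bs b^\top\bs y(t)+\int_0^t\xi(s)\,\bs c^\top\bs y(s)\,\mr ds.
\end{equation}
Under $\expt^*$, the process $\bs y$ is independent of $\xi$ and is Gaussian, with Wiener density proportional to
\[
\exp\Big(\beta\bs 1^\top\bs y(t)-\frac12\bs y(t)^\top L_0\bs y(t)-\frac12\int_0^t|R\bs y(s)|^2\mr ds\Big).
\]
The exponential moments of $|\Xi|$ are bounded uniformly in $\eta$, so~\eqref{eq:ratio} gives $N_k(t)=\expt^*[\Xi]/\beta+O(\eta)$.

The density of $\xi(s)$ at $u\in(-1,1)$ is proportional to a product of two factors. One is the Dirichlet heat kernel of $(-1,1)$ from $0$ to $u$ at time $s/\eta^2$. The other is the density of exit at $+1$, starting from $u$, at time $(t-s)/\eta^2$. As these times grow, the first term dominates the eigenfunction series of each factor, and the normalized product converges uniformly to the even function $\cos^2(\pi u/2)$. Thus $\expt^*[\xi(s)]\to0$ uniformly for $\eta\le s\le t-\eta$, and the integral in $\Xi$ contributes $o(1)$ to its mean.

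The mean $\bar{\bs y}=\expt^*[\bs y]$ maximizes the exponent of the last display minus $\frac12\int_0^t|\dot{\bs y}|^2\mr ds$. It therefore solves
\[
\ddot{\bar{\bs y}}=R^2\bar{\bs y},\qquad \bar{\bs y}(0)=\bs 0,\qquad \dot{\bar{\bs y}}(t)+L_0\bar{\bs y}(t)=\beta\bs 1,
\]
which gives $\bar{\bs y}(t)=\beta(R\coth(tR)+L_0)^{-1}\bs 1$. We conclude that $N_k(t)=g(t)+o(1)$. All error terms are uniform for $t$ in compact subsets of $(0,\infty)$, so by continuity the estimate holds for every $t$.

Finally, $g(t)\to1+\bs b^\top\bs q$ as $t\to\infty$, where $\bs q=(R+L_0)^{-1}\bs 1$. Taking squared norms in $R\bs q=\bs 1-L_0\bs q$ gives
\[
|L_0\bs q|^2+(\bs b^\top\bs q)^2=(n-1)-2\bs b^\top\bs q+|L_0\bs q|^2,
\]
that is, $(1+\bs b^\top\bs q)^2=n$. Since $g\ge1$ by~\eqref{eq:sandwich}, the limit is $\sqrt n$.
\end{IEEEproof}

\subsection{The size of the effect at small noise}
We now keep $\beta$ and $\eta$ fixed and let $\sigma\to0$. The following lemma is stated in a form that also covers the directed example of Section~\ref{sec:ext}.

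\begin{lemma}[\bit{Decision times at small noise}]\label{lem:ld}
Let $x_k(t)=\beta t+\sigma Y(t)$, where $Y$ is a continuous centered Gaussian process with covariance $C\ge0$ and variance $V$. Assume that $0<V(t)\le t$ for $t>0$ and that $Y(t)/t\to0$ almost surely as $t\to\infty$. Let $\mc M$ be the set of minimizers of $\Phi(t)=(\eta+\beta t)^2/(2V(t))$. Suppose that, for some $t_*\in\mc M$,
\begin{equation}\label{eq:path}
\gamma(s):=\beta s-(\eta+\beta t_*)\frac{C(s,t_*)}{V(t_*)}<\eta\qquad\text{for all }s\in[0,t_*].
\end{equation}
Then, as $\sigma\to0$, we have $\expt[T\mid D=1]\to\eta/\beta$, and the distance from $\expt[T\mid D=-1]$ to $[\min\mc M,\max\mc M]$ tends to zero.
\end{lemma}
\begin{IEEEproof}
Almost surely $T\to\eta/\beta$ and $D\to1$. For $\sigma\le1$ and $t>\eta/\beta$, we have $\prob(T>t)\le\prob(x_k(t)<\eta)\le e^{-(\beta t-\eta)^2/(2t)}$. This gives uniform integrability, and the first claim follows.

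Since $\Phi(t)\ge(\eta+\beta t)^2/(2t)$, the set $\mc M$ is a nonempty compact subset of $(0,\infty)$. The process $\tilde Y(s)=Y(s)-C(s,t_*)Y(t_*)/V(t_*)$ is independent of $Y(t_*)$. On the event $\{x_k(t_*)\le-\eta\}$, we have $x_k\le\gamma+\sigma\tilde Y$ on $[0,t_*]$, because $C\ge0$. By~\eqref{eq:path},
\[
\prob(D=-1)\ge(1-o(1))\,\prob(x_k(t_*)\le-\eta)=\exp\big(-(\Phi(t_*)+o(1))/\sigma^2\big).
\]

The process $Z(t)=-Y(t)/(\eta+\beta t)$ is almost surely bounded and has variance $1/(2\Phi(t))$. An error at time $t$ requires $Z(t)=1/\sigma$. Let $c=\expt[\sup_{t\ge0}Z(t)]$. For small $\sigma$ and every closed set $\mc F$, inequality~\eqref{eq:borell} gives
\[
\prob(D=-1,\,T\in\mc F)\le\exp\big(-(1/\sigma-c)^2\inf\nolimits_{\mc F}\Phi\big).
\]
Let $\mc F_\epsilon$ be the set of times at distance at least $\epsilon$ from $\mc M$, and let $\Phi_\epsilon=\inf_{\mc F_\epsilon}\Phi>\Phi(t_*)$. Apply the last bound to $\mc F_\epsilon\cap[u,\infty)$, where $\Phi\ge\max\{\Phi_\epsilon,\beta^2u/2\}$, and integrate over $u\ge0$. This yields
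\[
\expt[1+T;\,D=-1,\,T\in\mc F_\epsilon]\le\exp\big(-(\Phi_\epsilon-o(1))/\sigma^2\big)=o\big(\prob(D=-1)\big).
\]
As $\epsilon$ is arbitrary, the second claim follows.
\end{IEEEproof}

\begin{proposition}[\bit{Lead of errors over correct decisions}]\label{prop:gap}
For the coupled DDM~\eqref{eq:cddm} on a connected undirected graph with $n\ge2$ nodes, the equation $2V(t)/V'(t)-t=\eta/\beta$ has a unique positive solution $t_*$, where $V$ is the variance for $\sigma=1$. Moreover,
\[
\Delta_k:=\lim_{\sigma\to0}\big(\expt[T\mid D=1]-\expt[T\mid D=-1]\big)=\frac\eta\beta-t_*.
\]
As $\eta/\beta$ increases from $0$ to $\infty$, $\Delta_k$ increases strictly from $0$ to $2n/\mu_k$.
\end{proposition}
\begin{IEEEproof}
Let $\psi(t)=2V(t)/V'(t)-t$. Then $\psi(0)=0$ and $\psi'=1-2VV''/(V')^2>1$ on $(0,\infty)$. The derivative $\Phi'$ has the sign of $\psi-\eta/\beta$. Hence $\mc M=\{t_*\}$ with $t_*<\eta/\beta$, and~\eqref{eq:path} holds because $\gamma(s)\le\beta t_*<\eta$. The other hypotheses of Lemma~\ref{lem:ld} follow from~\eqref{eq:cov} and the decomposition preceding it. Thus $\Delta_k=\psi(t_*)-t_*$, which is strictly increasing in $t_*$ and hence in $\eta/\beta$. Finally, $\psi(t)-t=2(V-tV')/V'$, where $V-tV'\to1/\mu_k$ and $V'\to1/n$ as $t\to\infty$.
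\end{IEEEproof}

In this regime, the least central nodes show the largest effect. For the nine node network of~\cite{SL}, the reported certainty indices $8.1$, $4.26$, and $1.6$ give limiting leads of about $2.2$, $4.2$, and $11$ time units.

\section{Consequences for the Speed-Accuracy Tradeoff}\label{sec:tradeoff}
Raising a threshold obviously delays the decision. That it also lowers the error rate is less clear at a node of a network, since the evidence there is not a likelihood ratio. The next theorem settles this point and replaces the two identities in~\eqref{eq:ddm} by inequalities.

\begin{theorem}[\bit{The tradeoff at every threshold}]\label{thm:tradeoff}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item $\displaystyle\frac{1}{1+e^{2n\beta\eta}}<\mr{ER}_k<\frac{1}{1+e^{2\beta\eta}}$;
\item $\eta\mapsto\mr{ER}_k$ is a strictly decreasing bijection from $(0,\infty)$ onto $(0,1/2)$;
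\item $\displaystyle\mr{ET}_k\le\frac\eta\beta(1-2\,\mr{ER}_k)$;
\item for every $\alpha\in(0,1/2)$, the threshold with $\mr{ER}_k=\alpha$ gives $\mr{ET}_k<\mr{ET}_{\mr{iso}}(\alpha)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We have $\mr{ER}_k=\expt[(1+e^{2\beta\eta N_k(T)})^{-1}]$, and $1<N_k(t)<n$ for $t>0$ by~\eqref{eq:sandwich}. This gives 1).

Let $T'$ be the decision time for a threshold $\eta'>\eta$. Then $T<T'$ almost surely, and Theorem~\ref{thm:main} gives $a(T;\eta)<a(T';\eta)\le a(T';\eta')$. Since $1-2\,\mr{ER}_k=\expt[a(T;\eta)]$, the error rate is strictly decreasing. It is continuous by Lemma~\ref{lem:reg}, and its limits at $0$ and $\infty$ follow from 1). This proves 2).

For 3), fix $t>0$ and put $H(t)=(L\bs x(t))_k$. This is a centered Gaussian variable, and
\[
\Cov(H(t),x_k(s))=\sum_{p}w_pe^{-\lambda_pt}\sinh(\lambda_ps)\ge0\qquad\text{for }s\le t.
\]
Take $\delta=t/m$. The event $\{T^\delta>t\}$ says that $(X_1,\dots,X_m)$ lies in the cube $(-\eta,\eta)^m$. Let $p_i^\pm$ be the integral of the density of this vector over the face $\{X_i=\pm\eta\}$ of the cube. Gaussian integration by parts gives
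\[
\expt[H(t);\,T^\delta>t]=\sum_{i=1}^m\Cov(H(t),X_i)\,(p_i^--p_i^+).
\]
Consider the ferromagnet~\eqref{eq:ham} with $X_i$ restricted to $\{-\eta,\eta\}$ and every other $X_j$ restricted to $(-\eta,\eta)$. In it,
\[
\frac{p_i^+-p_i^-}{p_i^++p_i^-}=\langle\sgn X_i\rangle\ge0
\]
by Lemma~\ref{lem:gg}. Hence $\expt[H(t);\,T^\delta>t]\le0$, and letting $m\to\infty$ gives $\expt[H(t);\,T>t]\le0$. Optional stopping in~\eqref{eq:cddm} now yields, for every $\tau>0$,
\[
\expt[x_k(T\wedge\tau)]=\beta\,\expt[T\wedge\tau]-\int_0^\tau\expt[H(t);\,T>t]\,\mr dt\ \ge\ \beta\,\expt[T\wedge\tau].
\]
As $\tau\to\infty$, the left side tends to $\eta(1-2\,\mr{ER}_k)$, and 3) follows.

If $\mr{ER}_k=\alpha$, then 1) gives $2\beta\eta<\log((1-\alpha)/\alpha)$. Substituting this in 3) proves 4).
\end{IEEEproof}

\begin{remark}[\bit{Threshold selection}]
By 2), the Wald-like criterion of~\cite{SL} determines a unique threshold for the exact model. By 1), this threshold lies strictly between the centralized and the isolated thresholds. By 4), under any cost that depends only on $(\mr{ER},\mr{ET})$ and strictly increases with $\mr{ET}$, every node can improve on every isolated DDM. The Bayes risk and the reciprocal of the reward rate are such costs. The conclusion holds however peripheral the node is and however weak the coupling. \hfill$\square$
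\end{remark}

\section{Other Decision-Making Models}\label{sec:ext}
We now examine which features of the model the ordering depends on. Perfect integration of the evidence is not needed, but the assumption of an undirected graph cannot simply be dropped.

\subsection{Recency effects}
The coupled O-U model of~\cite{SL} discounts old evidence at a rate $\theta>0$:
\begin{equation}\label{eq:ou}
\mr d\bs x(t)=\big(\beta\bs 1-(L+\theta I)\bs x(t)\big)\mr dt+\mr d\bs W(t),\qquad\bs x(0)=\bs 0.
\end{equation}
Here $x_k(t)$ has mean $\beta M(t)$ and variance $V_\theta(t)$, where
\[
M(t)=\frac{1-e^{-\theta t}}{\theta},\qquad V_\theta(t)=\int_0^te^{-2\theta s}V'(s)\,\mr ds.
\]
We define $T$, $D$, and $N_k$ as before.

\begin{proposition}[\bit{Fast errors with recency effects}]
For the model~\eqref{eq:ou} on a connected undirected graph with $n\ge2$ nodes, statements 1), 3), and 4) of Theorem~\ref{thm:main} remain valid, and $\mr{ER}_k$ is strictly decreasing in $\eta$. The bounds~\eqref{eq:sandwich} become
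\begin{equation}\label{eq:ou-bounds}
\frac{M(t)}{\sqrt{t\,V_\theta(t)}}\le N_k(t)\le\frac{M(t)}{V_\theta(t)}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Replace $L$ by $L+\theta I$ in Lemma~\ref{lem:rot}. Its proof is unchanged, except that $\bs v\bs v^\top/n$ is now the limit of $e^{\theta^2t}e^{-tA^2}$. Since $A\bs v=\theta\bs v$, the linear term in~\eqref{eq:ham} becomes
\[
\frac{2\beta}{1+e^{-\theta\delta}}\,\bs v^\top\bs z^m+2\beta\tanh\Big(\frac{\theta\delta}2\Big)\sum_{i=1}^{m-1}\bs v^\top\bs z^i.
\]
The coefficients are nonnegative and do not depend on $m$ or $i$, so Proposition~\ref{prop:horizon} holds with the same proof.

In Lemma~\ref{lem:sampled}, replace $\bs t_m$ by $(M(\delta),\dots,M(m\delta))^\top$. Then $b_m(\infty)=\tanh(\beta rM(t)/V_\theta(t))$, and~\eqref{eq:cs} reads $M(t)^2/V_\theta(t)\le g_m^2t$. The law of~\eqref{eq:ou} is again equivalent to Wiener measure on bounded intervals, and Lemma~\ref{lem:reg} holds with $L+\theta I$ in the definition of $\Pi$. The proof of Theorem~\ref{thm:main} now gives statement 4), the inequality~\eqref{eq:mono}, and the bounds~\eqref{eq:ou-bounds}.

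Both bounds tend to $1$ as $t\to0$, and $M(t)^2/(tV_\theta(t))=1+L_{kk}t+O(t^2)$ with $L_{kk}>0$. Hence $N_k$ is not constant, and by analyticity it is strictly increasing. The remaining claims follow as in Theorems~\ref{thm:main} and~\ref{thm:tradeoff}.
\end{IEEEproof}

\subsection{Slow errors in a directed network}
Consider a leader who listens to no one and a follower who listens to the leader:
\begin{equation}\label{eq:lf}
\mr dx_1=\beta\,\mr dt+\sigma\,\mr dW_1,\qquad
\mr dx_2=(\beta+x_1-x_2)\,\mr dt+\sigma\,\mr dW_2,\qquad \bs x(0)=\bs 0.
\end{equation}
This is~\eqref{eq:cddm} with the Laplacian of a single directed edge.

\begin{proposition}[\bit{Slow errors of a follower}]
For the model~\eqref{eq:lf} with $k=2$, $\beta=1$, and $\eta=10$, and for all sufficiently small $\sigma$,
\[
\expt[T\mid D=-1]>\expt[T\mid D=1]+1.
\]
\end{proposition}
\begin{IEEEproof}
We have $x_2(t)=t+\sigma Y(t)$, where
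\[
Y(t)=\int_0^t(1-e^{-(t-u)})\,\mr dW_1(u)+\int_0^te^{-(t-u)}\,\mr dW_2(u).
\]
This is a Wiener process plus an O-U process, so $Y(t)/t\to0$. The kernels are nonnegative, so $C\ge0$. For $s\le t$, integration gives
\[
C(s,t)=s-(1-e^{-s})(1-e^{-t}),\qquad V(t)=t-(1-e^{-t})^2.
\]
For any $t_*$ and $s\le t_*$, we have $\gamma(s)\le s-C(s,t_*)\le1<\eta$. Hence Lemma~\ref{lem:ld} applies.

The derivative $\Phi'(t)$ has the sign of $\chi(t)=2V(t)-(10+t)V'(t)$, where $V'(t)=1-2e^{-t}(1-e^{-t})\ge1/2$. For $t\le3$, we have $\chi(t)\le2t-(10+t)/2<0$. For $3\le t\le11$,
\[
\chi(t)\le t-12+(24+2t)e^{-t}<0,
\]
because the middle expression is convex and is negative at both endpoints. Therefore $\min\mc M>11$, whereas $\eta/\beta=10$.
\end{IEEEproof}

\section{Conclusions and Future Directions}\label{sec:conc}
We showed that the exchange of evidence over a connected undirected graph is by itself a mechanism for fast errors. With identical, unbiased individuals and constant symmetric thresholds, the accuracy of every node rises strictly with its decision time. Its effective group size lies between the value for the interrogation paradigm and the square root of that value. The same ferromagnetic structure showed that the error rate falls with the threshold, and that every node outperforms an isolated individual at every error rate. Fast errors survive recency effects, whereas one directed edge can make errors slow.

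Several questions remain open. First, the network in our counterexample is not balanced, and we do not know whether errors are fast in all balanced directed networks. Second, Proposition~\ref{prop:gap} suggests that $2n/\mu_k$ may bound the lead of errors at every noise level, but we have proved this only in the small noise limit. Third, our change of coordinates preserves the evidence of one node only. Rules that involve several nodes, such as following the first decision made in the group, would need a different argument.

\end{document}
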